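# Approximating Partition Cover Tokenization: A Barrier at 1 − 1/e and a Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokenization selects $k$ strings so that a corpus can be written with few tokens. Lim, Tan, Choo and Lauw recast this task as a covering problem, relaxed it to weighted maximum coverage, and used the greedy factor $1-1/e$ as their yardstick. We ask whether that factor is intrinsic when every substring may be a token.

In polynomial time it cannot be beaten. By a reduction from Unique Games, any larger ratio for the number of tokens saved is NP-hard, so greedy is optimal for the relaxation. The barrier disappears when $k$ is a parameter, unlike for general maximum coverage. On any alphabet, we find in near-linear time $O(k\varepsilon^{-3}\log^2 n)$ candidates that contain a $(1-\varepsilon)$-optimal vocabulary, where $n$ is the corpus length. This gives an approximation scheme with running time $(k/\varepsilon)^{O(k)}n^{1+o(1)}$. For the number of tokens remaining, we show that even a polynomial-factor approximation is W[1]-hard.

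## 1 Introduction

A language model reads text through a fixed vocabulary, and its cost grows with the number of tokens that this vocabulary produces. Finding the vocabulary that compresses best is NP-hard [LTCL25, WBP25], so the natural question is how close an efficient algorithm can come.

Lim et al. [LTCL25] observed that a token saves one symbol for each pair of adjacent characters that it covers. If tokens may overlap, the problem becomes weighted maximum coverage (WMC), where greedy attains $1-1/e$. For general set systems this factor is optimal in polynomial time [Fei98]. Under Gap-ETH it stays optimal in time $f(k)\,n^{O(1)}$ [CGKLL19].

Neither lower bound applies directly to tokenization. Overlapping tokens share their content, and the shared part is itself an available token. Substrings therefore form a very special set system. We show that the first lower bound survives this restriction and the second does not.

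**Contributions.** Throughout, every substring is a candidate, as in the experiments of [LTCL25].

**C1. A barrier at $1-1/e$.** It is NP-hard to distinguish corpora where $k$ tokens save almost all symbols from corpora where they cover at most a $1-1/e+\varepsilon$ fraction, even with overlaps (Theorem 1). The approximation threshold of the relaxation is thus exactly $1-1/e$.

**C2. A short candidate list.** The possibly quadratic set of substrings can be pruned in near-linear time to $O(k\varepsilon^{-3}\log^2 n)$ candidates, losing only an $\varepsilon$ fraction of the optimal savings (Theorem 5).

**C3. An approximation scheme on every alphabet.** Searching this list gives $(1-\varepsilon)$-optimal savings within the exact budget, in time $(k/\varepsilon)^{O(k)}n^{1+o(1)}$ (Corollary 8).

**C4. No such scheme for the token count.** Approximating the number of remaining tokens within a fixed polynomial factor is W[1]-hard. Under ETH, exhaustive search is optimal up to the constant in its exponent (Theorem 9).

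**Related work.** For savings, Baliga, Xie and Byju [BXB26] proved that the GreedTok algorithm of [LTCL25] attains $0.3287$, and that the problem is APX-hard. Ion et al. [IMMP26] gave an efficient approximation scheme for each fixed alphabet. They also used the idea of trimming a token to a slightly shorter core. Polynomial-factor NP-hardness for the token count is shown in [BHPV26, IMMP26, KWKP26].

Our first reduction passes through the problem of hitting a random walk. That problem also underlies linear-threshold influence and Markov chain assortments, for which APX-hardness is shown in [LT26, DGSY20]. For tokenization we need acyclic walks of constant depth. We follow the long-code method [KKMO07], which Svensson [Sve13] applied to hitting all long paths in a DAG. The sector condition used in our analysis comes from potential theory [Sil77].

Our algorithm combines content-based sampling, in the spirit of string synchronizing sets [KK19], with an exchange argument known for coverage with bounded frequencies [SF17].

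**Outline of paper.** Section 2 states the problems. Section 3 proves the barrier, with one analytic lemma deferred to Appendix A. Section 4 gives the approximation scheme, Section 5 treats the token count, and Section 6 concludes.

**Notation.** Strings are written with capital letters and sets of strings with bold letters. We write $[R]=\{1,\dots,R\}$, and $a^m$ for $m$ copies of the letter $a$.

## 2 The tokenization problem and its relaxation

A *corpus* is a set $\mathbf W$ of words, each with a positive integer $\mathrm{count}(W)$. Let
$$n=\sum_{W\in\mathbf W}|W|,\qquad N=\sum_{W\in\mathbf W}\mathrm{count}(W)\,|W|.$$
A *vocabulary* $\mathbf S$ is a set of strings of length at least two, called tokens. Single characters are always available for free. Let $\mathrm{tok}(\mathbf S)$ be the count-weighted number of pieces when each word is split optimally into tokens and single characters.

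A *gap* is a pair of adjacent positions in a word $W$, and has weight $\mathrm{count}(W)$. An occurrence of a token $T$ *covers* the $|T|-1$ gaps inside it. A *packing* is a family of occurrences, no two of which share a position. Define:

- $\mathrm{sav}(\mathbf S)$, the largest weight covered by a packing of occurrences of tokens in $\mathbf S$;
- $\mathrm{cov}(\mathbf S)$, the weight covered by all occurrences of tokens in $\mathbf S$.

Then $\mathrm{sav}(\mathbf S)=N-\mathrm{tok}(\mathbf S)\le\mathrm{cov}(\mathbf S)$.

**Problem 1 (Tok).** Given a corpus and $k\ge1$, maximize $\mathrm{sav}(\mathbf S)$ subject to $|\mathbf S|\le k$.

**Problem 2 (WMC relaxation).** Given the same input, maximize $\mathrm{cov}(\mathbf S)$ subject to $|\mathbf S|\le k$.

Greedy is a $(1-1/e)$-approximation for Problem 2 [NWF78].

## 3 Tokenization is NP-hard to approximate beyond 1 − 1/e

A *unique game* is a loopless multigraph with a permutation $\pi$ of $[R]$ on each oriented edge $(v,w)$, and $\pi^{-1}$ on its reverse. A labeling $\varphi$ satisfies the edge if $\pi(\varphi(v))=\varphi(w)$. The *value* is the largest fraction of edges that one labeling satisfies. We use the following statement, conjectured in [Kho02] and proved in the preprint [Ope26].

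**Unique Games Theorem.** *For every $\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.*

**Theorem 1.** *For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish the following cases, even with counts written in unary.*

- *YES: some $\mathbf S$ with $|\mathbf S|\le k$ has $\mathrm{sav}(\mathbf S)\ge(1-\varepsilon)N$.*
- *NO: every $\mathbf S$ with $|\mathbf S|\le k$ has $\mathrm{cov}(\mathbf S)\le(1-1/e+\varepsilon)N$.*

*Hence, unless P = NP, neither Problem 1 nor Problem 2 has a polynomial-time approximation with a constant ratio above $1-1/e$.*

### 3.1 From random walks to corpora

A *layered walk of depth $D$* has a finite state set $Z$, heights $d:Z\to[D]$, an initial distribution $\alpha$, and a substochastic transition matrix $P$. We require $d(u')<d(u)$ whenever $P(u,u')>0$. For $F\subseteq Z$, let $\mathrm{hit}(F)$ be the probability that the walk visits $F$ before it stops.

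**Proposition 2.** *For every sufficiently small $\varepsilon>0$ there is a $D$ for which the following is NP-hard. Given $k$ and a layered walk of depth $D$ with rational probabilities, distinguish whether $\max_{|F|\le k}\mathrm{hit}(F)$ is at least $1-\varepsilon$ or at most $1-1/e+\varepsilon$.*

*Proof of Theorem 1 from Proposition 2.*

**Construction.** The alphabet is $Z$, and the budget is $k$. Let $Q=\lceil 3D|Z|/\varepsilon\rceil$. By induction on height, we define a string $X_u$ of length $Q^{d(u)}$ for each state $u$. For every lower state $u'$, write
$$c(u,u')=\big\lfloor(1-1/Q)\,P(u,u')\,Q^{d(u)-d(u')}\big\rfloor$$
copies of $X_{u'}$, each followed by the letter $u$. Then pad with $u$. This fits, because the copies occupy at most $(1-1/Q)Q^{d(u)}$ positions and there are at most $Q^{d(u)-1}$ of them.

The corpus contains $X_u$ with count $\lfloor Q\alpha(u)\rfloor Q^{D-d(u)}$, whenever this is positive. Thus $N\le Q^{D+1}$, which is polynomial. Call each copy of $X_u$ made by the construction, including the word itself, a *$u$-block*. Any two blocks are nested or disjoint.

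**Observation 1.** Let $b(F)$ be the count-weighted fraction of positions that lie in a block of some state of $F$. Then $|b(F)-\mathrm{hit}(F)|\le\varepsilon$.

Indeed, list the blocks containing a random position, from the outside in. Their states form a Markov chain. Its initial distribution is within $|Z|/Q$ of $\alpha$ in total variation. Its transition probabilities $c(u,u')Q^{d(u')-d(u)}$ lie between $P(u,u')-2/Q$ and $P(u,u')$. It can therefore be coupled with the walk, with failure probability at most $3D|Z|/Q\le\varepsilon$.

**Observation 2.** Every substring $T$ of the corpus has an *owner* $u$ such that all occurrences of $T$ lie inside $u$-blocks.

Take any occurrence and the smallest block containing it, say a $u$-block. The occurrence lies in no single sub-block, and consecutive sub-blocks are separated by $u$, so $T$ contains $u$. All other letters of $X_u$ are lower. Hence $u$ is the unique highest letter of $T$, whichever occurrence we took.

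**YES instances.** Suppose that $|F|\le k$ and $\mathrm{hit}(F)\ge1-\varepsilon$. Let $\mathbf S=\{X_u:u\in F\}$. The maximal blocks of states in $F$ form a packing, and each has length at least $Q$. So $\mathrm{sav}(\mathbf S)\ge(1-1/Q)\,b(F)N\ge(1-3\varepsilon)N$.

**NO instances.** Given $\mathbf S$ with $|\mathbf S|\le k$, let $F$ be the set of owners of its tokens. Then $\mathrm{cov}(\mathbf S)\le b(F)N\le(1-1/e+2\varepsilon)N$. Rescaling $\varepsilon$ completes the proof. ∎

**Example 1.** Let $Q=4$, and let a state $u$ of height 2 move to $v$ or $w$ with probability $1/2$ each. Then $X_v=v^4$, $X_w=w^4$ and $X_u=v^4\,u\,w^4\,u^7$. The token $vv$ is owned by $v$, and the token $vuw$ is owned by $u$.

**Implication.** On these corpora, replacing each token by the string $X_u$ of its owner turns coverage into at least as much savings. The relaxation is therefore exact there, and the barrier arises even when forbidding overlaps costs nothing.

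### 3.2 From unique games to random walks

We now prove Proposition 2. The idea is that a counter modulo $r$ that ticks about $r$ times passes through zero about once. A good labeling says which of $R$ counters to watch. Without one, hits cannot be spread more evenly than in a Poisson process.

First replace each vertex of the game by one copy per incident edge, and let $V$ be the set of copies. Define a distribution $\mu$ on triples $(v,w,\pi)$ by choosing a random oriented edge and a random copy of each endpoint. Then $v$ is uniform in $V$, we always have $v\ne w$, and $\mu$ is invariant under reversal. The value is unchanged, since a labeling of the copies can be rounded by picking one random copy per vertex.

**Construction.** Fix integers $r\ge3$, $M$, $B$ and $D$. Let
$$\Omega=V\times\mathbb Z_r^R\times\mathbb Z_D,\qquad k=|\Omega|.$$
A configuration $\omega=(v,x,\ell)$ consists of a vertex, $R$ counters and a height. We identify $\mathbb Z_D$ with $[D]$. Write
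$$s(z)=1-\sqrt{1-z}=\sum_{m\ge1}s_mz^m .$$
The $s_m$ are positive rationals summing to one, known as the Sibuya distribution. Its heavy tail will prevent the height from serving as a clock.

A *game step* draws $(w,\pi)$ from $\mu$ conditioned on $v$. It replaces $(v,x)$ by $(w,x^\pi)$, where $x^\pi_{\pi(i)}=x_i$. Start at a uniform configuration in phase 1, and run the following independent Poisson clocks.

- For each $i\in[R]$, at rate 1, counter $i$ *ticks*: $x_i$ increases by one.
- At rate $M$, draw $m$ with probability $s_m$ and make $m$ game steps.
- At rate $B$, draw $m$ with probability $s_m$ and decrement $\ell$ a total of $m$ times. Call this a *descent*.
- At rate 1, the current phase ends. The process stops when phase $r$ ends.

When counter $i$ ticks from configuration $\omega$ in phase $j$, we *record* the state $(j,\omega,i)$. Its height is that of $\omega$. The records form a Markov chain on $Z=[r]\times\Omega\times[R]$. Let $\mathrm{hit}^*(F)$ be the probability that some record lies in $F$.

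**Making the walk layered.** Call a game step, a decrement or the end of a phase an *operation*. Let $P(u,u')$ be the probability that the record after $u$ is $u'$, is lower than $u$, and is reached within $D$ operations. Let $\alpha$ be the law of the first record, conditioned on its being reached within $D$ operations. These probabilities are rational. For constant $D$ they can be computed in polynomial time by listing histories.

Let $Y$ be the total number of operations. It is almost surely finite, and its law depends only on $r,M,B$. The layered walk can be coupled to agree with the records outside three events:

1. No tick occurs. This has probability at most $2^{-r}$.
2. Two consecutive ticks have no descent between them. There are $rR$ ticks in expectation, so this has probability at most $rR^2/B$.
3. The initial height is at most $Y$. This has probability at most $\mathbb E\min(1,Y/D)$.

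Hence, for every $F$,
$$|\mathrm{hit}(F)-\mathrm{hit}^*(F)|\le 2^{-r}+rR^2/B+\mathbb E\min(1,Y/D).\tag{1}$$

**Lemma 3 (YES instances).** *Given $r,M,\varepsilon$, there is an $m_0$ such that a game of value at least $1-\delta$ yields a set $F$ with $|F|=k$ and $\mathrm{hit}^*(F)\ge1-\varepsilon-m_0\delta-\sqrt{2/r}$.*

*Proof.* For an optimal labeling $\varphi$, take
$$F=\{(j,(v,x,\ell),i): i=\varphi(v),\ x_i=0\}.$$
Its size is $r\cdot|\Omega|/r=k$. Choose $m_0$ so that more than $m_0$ game steps occur with probability at most $\varepsilon$. Each game step has law $\mu$, so all are satisfied except with probability $\varepsilon+m_0\delta$.

Let $J$ count the ticks whose index is the label of the current vertex. Given the duration of the process, $J$ is Poisson with that mean. So $\mathbb EJ=r$ and $\operatorname{Var}J=2r$. The initial value $y$ of the labeled counter is uniform and independent of $J$.

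If all game steps are satisfied, these ticks leave the values $y,y+1,\dots,y+J-1$. This list misses zero with probability $\mathbb E(r-J)^+/r\le\sqrt{2/r}$. ∎

**NO instances.** Expectations over $\Omega$ are uniform. Let $A_i$, $U$ and $\Theta$ be the Markov operators of a tick of counter $i$, a game step and a decrement. Define $L=L_1+L_2+L_3$, where
$$L_1=\sum_i(I-A_i),\qquad L_2=M(I-s(U)),\qquad L_3=B(I-s(\Theta)).$$
The next lemma is proved in Appendix A.

**Lemma 4 (One phase).** *Given $r\ge3$ and $\eta,\gamma\in(0,1)$, there are $M$ and $\delta_0>0$ such that the following holds for all $R,B,D$ and all games of value at most $\delta_0$. Suppose that $h,h':\Omega\to[0,1]$ and $F_1,\dots,F_R:\Omega\to\{0,1\}$ satisfy*
$$Lh+\sum_iF_i\cdot A_ih=h'-h,\qquad \beta:=\sum_i\mathbb EF_i\le1.\tag{2}$$
*Then $\mathbb E\ln(h+\eta)\ge\mathbb E\ln(h'+\eta)-\beta-\gamma$.*

Let $|F|\le k$. Let $h_j(\omega)$ be the probability of recording no state of $F$ when starting from $\omega$ in phase $j$, and put $h_{r+1}=1$. Conditioning on the first clock to ring gives (2) with $h=h_j$, $h'=h_{j+1}$ and $F_i(\omega)=\mathbf 1[(j,\omega,i)\in F]$.

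The values of $\beta$ in the $r$ phases sum to $|F|/|\Omega|\le1$. Adding the $r$ conclusions gives $\mathbb E\ln(h_1+\eta)\ge-1-r\gamma$. By Jensen's inequality,
$$\mathrm{hit}^*(F)=1-\mathbb Eh_1\le1-1/e+r\gamma+\eta.\tag{3}$$

**Choice of constants.** Choose them in the following order.

1. Take $r\ge2/\varepsilon^2$, $\eta=\varepsilon$ and $\gamma=\varepsilon/r$.
2. Take $M,\delta_0$ from Lemma 4, and then $m_0$ from Lemma 3.
3. Set $\delta=\min(\delta_0,\varepsilon/m_0)$, which fixes $R$.
4. Take $B$, and then $D$, so large that the right side of (1) is at most $3\varepsilon$.

Lemma 3, (1) and (3) now prove Proposition 2 after rescaling $\varepsilon$. ∎

## 4 NetTok: An approximation scheme

**Challenges in pruning the candidates.** A natural idea is to keep the strings $T$ with the largest stand-alone savings $\mathrm{sav}(\{T\})$. This fails, because many near-copies of one long string can fill the list. Our algorithm NetTok first thins the substrings to a sparse *net*, and only then ranks them. Running times count arithmetic operations on the counts as single steps.

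**Theorem 5.** *Given a corpus with $n\ge2$, a budget $k$ and $\varepsilon\in(0,1)$, a randomized algorithm finds a set $\mathbf T$ of $O(k\varepsilon^{-3}\log^2n)$ substrings in time $O(\varepsilon^{-1}n\log n)$. With probability at least $1-1/n$,*
$$\max_{\mathbf S\subseteq\mathbf T,\ |\mathbf S|\le k}\mathrm{sav}(\mathbf S)\ \ge\ (1-\varepsilon)\max_{|\mathbf S|\le k}\mathrm{sav}(\mathbf S).$$

### 4.1 A sparse net of substrings

Assume $\varepsilon\le1/4$, and let $w(\ell)=\lceil\varepsilon(\ell-1)\rceil$. The *allowed lengths* start at 2, and the one after $\ell$ is $\ell+w(\ell)$. Only $O(\varepsilon^{-1}\log n)$ of them are at most $n$.

For a string $X$ of allowed length, let $\rho(X)$ be the minimum of $w(|X|)$ and the least period of $X$. Put each distinct such substring into the net $\mathbf U$ independently, with probability $\min\{1,4\ln n/\rho(X)\}$.

**Lemma 6.** *With probability at least $1-1/n$, both of the following hold.*

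*(a) Every substring $T$ with $|T|\ge2$ contains some $X\in\mathbf U$ with $|X|-1\ge(1-4\varepsilon)(|T|-1)$.*

*(b) Each position lies in occurrences of at most $p=O(\varepsilon^{-2}\log^2n)$ distinct strings of $\mathbf U$.*

*Proof.* Fix an allowed length $\ell$ and write $w=w(\ell)$. Call an interval of length $\ell$ in a word a *window*. For a group of consecutive windows, let its *mass* be the sum of $1/\rho(X)$ over the distinct strings $X$ that they spell.

**Any $w$ consecutive windows have mass at least 1.** This is clear if they spell distinct strings. Otherwise, take two equal windows at the least distance $q$. Their union has period $q$. So its first $q$ windows have period $q$, and they are distinct by minimality.

**At most $w$ consecutive windows have mass at most 2.** Those with $\rho=w$ contribute at most 1. Suppose two others have least periods $q,q'<w$. Then $w\ge2$ and $\ell\ge4w-2$, so they overlap in at least $q+q'$ positions.

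By the Fine–Wilf theorem [FW65], a string of length at least $q+q'$ with periods $q,q'$ has period $\gcd(q,q')$. The overlap contains a full period of each window, so both windows have period $\gcd(q,q')$. Hence $q=q'$, and their union has period $q$. All these windows therefore lie in one stretch of period $q$. They spell at most $q$ strings and contribute at most 1.

**Part (a).** Any $w$ consecutive windows all miss $\mathbf U$ with probability at most $n^{-4}$. So, except with probability $n^{-2}$, every substring of length $\ell+w(\ell)-1$ contains a net string of length $\ell$, for every allowed $\ell$.

Given $T$, take the largest allowed $\ell$ with $\ell+w(\ell)-1\le|T|$, and let $\ell'$ be the next allowed length. Then
$$|T|-1\le\ell'+w(\ell')-3\le(1+\varepsilon)^2(\ell-1)+\varepsilon\le(1+4\varepsilon)(\ell-1).$$

**Part (b).** The windows of length $\ell$ through a position split into at most $\lceil\ell/w\rceil=O(1/\varepsilon)$ groups of mass at most 2. Summing over lengths, the expected number of net strings through the position is $O(\varepsilon^{-2}\log^2n)$. A Chernoff bound, with a suitable constant in $p$, gives failure probability at most $n^{-4}$ per position. ∎

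### 4.2 Ranking the net

Let $\mathbf T$ consist of the $m=\lceil3pk/\varepsilon\rceil$ strings $X\in\mathbf U$ with the largest $\mathrm{sav}(\{X\})$, or of all of $\mathbf U$ if it is smaller.

**Lemma 7.** *Suppose that Lemma 6(b) holds. If $\mathbf S\subseteq\mathbf U$ contains a token $T\notin\mathbf T$, then replacing $T$ by some $X\in\mathbf T$ keeps at least a $1-3p/m$ fraction of the savings.*

*Proof.* Let $\mathbf S'=\mathbf S\setminus\{T\}$. Fix an optimal packing $\mathcal P$ for $\mathbf S'$, and an optimal packing $\mathcal P_X$ for each singleton $\{X\}\subseteq\mathbf T$. Merge $\mathcal P$ with $\mathcal P_X$ by deleting a shorter member of every intersecting pair. We bound the loss summed over all $m$ choices of $X$.

Fix $O\in\mathcal P$. An occurrence that meets $O$ either contains an endpoint of $O$ or lies inside $O$.

- Across all the $\mathcal P_X$, at most $2p$ occurrences contain an endpoint of $O$. Each such pair loses at most $|O|-1$ gaps.
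- The occurrences inside $O$ cover each gap of $O$ at most $p$ times. Together they lose at most $p(|O|-1)$ gaps.

The total weighted loss is thus at most $3p\,\mathrm{sav}(\mathbf S')$. So some $X$ satisfies
$$\mathrm{sav}(\mathbf S'\cup\{X\})\ge(1-3p/m)\,\mathrm{sav}(\mathbf S')+\mathrm{sav}(\{X\}).$$
Finally, $\mathrm{sav}(\{X\})\ge\mathrm{sav}(\{T\})\ge\mathrm{sav}(\mathbf S)-\mathrm{sav}(\mathbf S')$. ∎

*Proof of Theorem 5.* Take an optimal vocabulary and packing. Trim each token to the net string given by Lemma 6(a). The occurrences stay disjoint, so a $1-4\varepsilon$ fraction of the savings remains. At most $k$ applications of Lemma 7 move the vocabulary into $\mathbf T$ and keep a further $1-\varepsilon$ fraction. Now rescale $\varepsilon$.

For the running time, represent substrings by their positions. A suffix array with longest-common-prefix values groups the equal windows of one length in $O(n)$ time. After linear preprocessing, the least period of a window can be found in constant time whenever it is at most half the length [KRRW24]. This suffices to compute $\rho$. One left-to-right scan per length computes all stand-alone savings, and linear-time selection finds the top $m$. ∎

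**Corollary 8.** *On every alphabet, Tok has a randomized $(1-\varepsilon)$-approximation with running time*
$$n\,(\varepsilon^{-1}\log 2n)^{O(k)}\le(2k/\varepsilon)^{O(k)}\,n^{1+o(1)}.$$
*Suppose also that an optimal vocabulary averages at most $\kappa$ characters per piece. Then accuracy $\varepsilon/\kappa$ gives a $(1+\varepsilon)$-approximation of the token count.*

*Proof.* There are at most $(em/k)^k$ subsets of $\mathbf T$ of size at most $k$. Evaluate each by dynamic programming in time $O(\varepsilon^{-1}n\log n)$. For the second bound, $(\log n)^{O(k)}$ is $k^{O(k)}$ if $\log n\le k^2$, and $n^{o(1)}$ otherwise. For the token count, the additive error is at most $\varepsilon N/\kappa$, while the optimum is at least $N/\kappa$. ∎

## 5 Approximating the token count is W[1]-hard

The dependence on $\kappa$ in Corollary 8 cannot be removed.

**Theorem 9.** *Unless FPT = W[1], no algorithm approximates $\min_{|\mathbf S|\le k}\mathrm{tok}(\mathbf S)$ within $N^{1/12}$ in time $f(k)N^{O(1)}$, for any computable $f$. Under ETH, time $f(k)N^{o(k)}$ is also impossible. This holds even with $O(k)$ letters.*

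*Proof.* Finding a $t$-clique in a graph on $\{0,\dots,q\}$, with $q\ge1$, is W[1]-hard. Under ETH it has no $f(t)q^{o(t)}$-time algorithm [CHKX06]. A clique is an assignment $z_1,\dots,z_t\in\{0,\dots,q\}$ that avoids a list of forbidden pairs of values. Each prohibition is a clause
$$\bigvee_{i=1}^t\big[(z_i\le\theta_i)\vee(q-z_i\le\theta'_i)\big],\qquad \theta_i,\theta_i'\in\{-1,\dots,q\},$$
where the threshold $-1$ switches a literal off.

**Construction.** Let $\Gamma$ be a large integer. Put $\Delta=5\Gamma$, $m=q\Delta$ and $b_s=(3\Gamma)^sm$ for $0\le s\le4$. We use *run letters* $a_1,\dots,a_t$, and *blocks* $A_i,B_i$ for $i\in[t]$ and $C_0,\dots,C_{2t}$. Each block consists of $\Lambda$ copies of its own letter.

For each $i$ there are four *heavy* words,
$$C_{2i-2}\,a_i^{b_1+m}B_i,\qquad a_i^{b_2}C_{2i-1},\qquad C_{2i-1}\,a_i^{b_3},\qquad A_i\,a_i^{b_4+m}C_{2i},$$
and three *light* words, $A_ia_i^m$, $a_i^mB_i$ and $A_ia_i^mB_i$.

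Each clause gives one more light word, which lists $C_0,\dots,C_{2t}$ in order. Between $C_{2i-2}$ and $C_{2i-1}$ it has $b_1+b_2+\theta_i\Delta$ copies of $a_i$. Between $C_{2i-1}$ and $C_{2i}$ it has $b_3+b_4+\theta_i'\Delta$ copies. Each run thus corresponds to one literal.

Let $c$ be the total number of blocks and run-letter positions in the light words. Light words have count 1, and heavy words have count $c$. Set $\Lambda=\Gamma c$ and $k=6t$.

**From a clique to a vocabulary.** For each $i$, take the six tokens
$$A_ia_i^{z_i\Delta},\quad a_i^{m-z_i\Delta}B_i,\quad C_{2i-2}a_i^{b_1+z_i\Delta},\quad a_i^{b_2}C_{2i-1},\quad C_{2i-1}a_i^{b_3},\quad a_i^{b_4+m-z_i\Delta}C_{2i}.$$
Every heavy word needs at most two pieces. In a clause word, cover each block by its token that extends towards the run of one chosen true literal. That run has room for two tokens, and every other run has room for one. The first two tokens cover the blocks of the other light words. Hence $\mathrm{tok}\le8tc+c\le9tc$.

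**From a vocabulary to a clique.** Suppose that $|\mathbf S|\le6t$ and $\mathrm{tok}(\mathbf S)<\Gamma c=\Lambda$. Each heavy word then has fewer than $\Gamma$ pieces. Moreover, every block in every word meets a token.

Fix $i$. For $s=1,\dots,4$, the $s$-th heavy word uses a token $T_s$ with $n_s$ copies of $a_i$, where
$$3b_{s-1}=b_s/\Gamma\le n_s\le2b_s.$$
These ranges are disjoint and lie above $m$. The word $A_ia_i^m$ uses a token meeting $A_i$, with $x\le m$ run letters. The word $a_i^mB_i$ uses a token meeting $B_i$, with $y\le m$ run letters. Over all $i$, these $6t$ tokens are distinct, so they are all of $\mathbf S$.

The $C$-block of the $s$-th heavy word meets a token. That token must be $T_s$, because the heavy words differ in their run letter, their $C$-block, or the side on which that block lies. So $T_s$ extends from its $C$-block into the run, and no token consists of run letters alone.

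The word $A_ia_i^mB_i$ now gives $x+y\le m$. The heavy words give
$$n_1\ge b_1+m-y-\Gamma,\quad n_2\ge b_2-\Gamma,\quad n_3\ge b_3-\Gamma,\quad n_4\ge b_4+y-\Gamma.$$
Let $z_i$ be an integer nearest to $(m-y)/\Delta$.

In a clause word, the token meeting $C_0$ extends right, and the one meeting $C_{2t}$ extends left. Take the first block met by a token extending left. The run before it is entered from both sides. For the corresponding $i$, either $m-y-2\Gamma\le\theta_i\Delta$ or $y-2\Gamma\le\theta_i'\Delta$. Since $2\Gamma/\Delta<1/2$, this gives $z_i\le\theta_i$ or $q-z_i\le\theta_i'$. So every clause is satisfied.

**Size.** We have $c=\Gamma^5(qt)^{O(1)}$ and $N=\Gamma^{11}(qt)^{O(1)}$. When $\Gamma$ is a sufficiently large polynomial in $qt$, the gap $\Gamma/(9t)$ exceeds $N^{1/12}$. ∎

## 6 Conclusion

Substrings are as hard as arbitrary sets for polynomial-time coverage, so $1-1/e$ is the right yardstick for the relaxation and a ceiling for tokenization. They are much easier in another respect: a list only polylogarithmically longer than the budget contains a vocabulary with nearly optimal savings.

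**Limitations.** We determine the polynomial-time threshold of the relaxation, but not that of Tok itself, which lies between $0.3287$ [BXB26] and $1-1/e$. Theorem 1 needs a growing alphabet, as it must by [IMMP26] unless P = NP. Its NP-hardness conclusion relies on the preprint [Ope26]; the reduction itself and our other results do not. The exhaustive search in Corollary 8 is impractical at current vocabulary sizes, and we have not tested the candidate list empirically.

**Future extensions.** We conjecture that Tok admits every ratio below $1-1/e$ in polynomial time.

## References

- [BHPV26] A. Bastan, X. He, A. Pavan, N. V. Vinodchandran. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074.
- [BXB26] K. Baliga, A. Xie, A. Byju. GreedTok is a 0.3287-approximation, and greedy tokenizers lose order 1/log k on fixed alphabets. arXiv:2611.07346.
- [CGKLL19] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for k-median and k-means. ICALP 2019.
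- [CHKX06] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. JCSS, 2006.
- [DGSY20] A. Désir, V. Goyal, D. Segev, C. Ye. Constrained assortment optimization under the Markov chain-based choice model. Management Science, 2020.
- [Fei98] U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
- [FW65] N. Fine, H. Wilf. Uniqueness theorems for periodic functions. Proc. AMS, 1965.
- [IMMP26] A. R. Ion, R. Mateiu, A. Miclaus, A. Popa. How hard is tokenisation? Algorithms and complexity beyond NP-hardness. arXiv:2611.12348.
- [Kho02] S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
- [KK19] D. Kempa, T. Kociumaka. String synchronizing sets. STOC 2019.
- [KKMO07] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SICOMP, 2007.
- [KRRW24] T. Kociumaka, J. Radoszewski, W. Rytter, T. Waleń. Internal pattern matching queries in a text and applications. SICOMP, 2024.
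- [KWKP26] V. Kastreva, P. Whittington, D. Komm, T. Pimentel. Tokenisation is not in APX. arXiv:2611.34938.
- [LT26] P. Liu, B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585.
- [LTCL25] J. P. Lim, S. Tan, D. Choo, H. W. Lauw. A partition cover approach for tokenization. NeurIPS 2025; arXiv:2501.06246.
- [NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Ope26] OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.
- [SF17] P. Skowron, P. Faliszewski. Chamberlin–Courant rule with approval ballots: Approximating the MaxCover problem with bounded frequencies in FPT time. JAIR, 2017.
- [Sil77] M. Silverstein. The sector condition implies that semipolar sets are quasi-polar. Z. Wahrsch. Verw. Gebiete, 1977.
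- [Sve13] O. Svensson. Hardness of vertex deletion and project scheduling. Theory of Computing, 2013.
- [WBP25] P. Whittington, G. Bachmann, T. Pimentel. Tokenisation is NP-complete. ACL 2025.

## A Proof of Lemma 4

We test equation (2) against the reciprocal of a smoothed copy of $h$. Norms and inner products use the uniform measure, and $\|\cdot\|$ is the $L^2$ norm. Write $\partial_i=A_i-I$. The symbol $C_\sigma$ denotes constants depending only on $r,\eta,\sigma$. In particular, they do not depend on $R,M,B,D$ or the game.

### A.1 Spectral and smoothing estimates

**Spectrum.** The operator $\sum_iA_i$ is normal, $U$ is self-adjoint, and $\Theta$ is unitary. They commute, because a game step only permutes the counters. So $L_1,L_2,L_3$ have a common orthonormal eigenbasis. Their eigenvalues have the following forms:

- $\lambda_1$ is a sum of terms $1-\zeta$ with $\zeta^r=1$;
- $\lambda_2=M\sqrt{1-u}$ with $u\in[-1,1]$;
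- $\lambda_3=B\sqrt{1-z}$ with $|z|=1$, which has argument in $[-\pi/4,\pi/4]$.

Each satisfies $|\lambda_a|\le r\operatorname{Re}\lambda_a$. For $\lambda=\lambda_1+\lambda_2+\lambda_3$, this gives the *sector condition*
$$|\lambda|\le r\operatorname{Re}\lambda,\qquad|\lambda_a|\le r\operatorname{Re}\lambda.\tag{4}$$

Let $q(\omega,\omega')$ be the jump rates, so that $Lf(\omega)=\sum_{\omega'}q(\omega,\omega')(f(\omega)-f(\omega'))$. The uniform measure is stationary. For real $f$, define the energy
$$\mathcal E(f)=\langle f,Lf\rangle=\tfrac12\,\mathbb E_\omega\sum_{\omega'}q(\omega,\omega')\big(f(\omega)-f(\omega')\big)^2.$$
In the eigenbasis, $\mathcal E(f)=\sum\operatorname{Re}\lambda\,|\hat f|^2$. By (4) and Cauchy–Schwarz,
$$|\langle f,Lg\rangle|\le r\sqrt{\mathcal E(f)\,\mathcal E(g)}.\tag{5}$$

**Smoothing.** Let $H_t=e^{-tL}h$, which takes values in $[0,1]$. Equation (2) gives $Lh\le1$ pointwise, so $\frac{d}{dt}H_t=-e^{-tL}Lh\ge-1$. Since $\mathbb EH_t=\mathbb Eh$,
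$$h\le H_t+t,\qquad\mathbb E|H_t-h|\le2t,\qquad\mathcal E(H_t)\le\mathcal E(h)\le1.\tag{6}$$
By (4), for $a\in\{1,2,3\}$ and $j\in\{1,2\}$,
$$\|L_a^jH_t\|\le\sup_{y\ge0}(ry)^je^{-ty}\le(r/t)^j.\tag{7}$$

**Counter noise.** The operator $K_t=e^{-tL_1}$ adds an independent Poisson$(t)$ variable to each counter. For some $\nu=\nu(r,t)\in(0,1)$, this variable takes each residue with probability at least $\nu/r$. So $K_t$ is a convolution with a probability measure, followed by resampling each coordinate with probability $\nu$.

The general hypercontractivity theorem [OD14, Chapter 10] says that such resampling is a contraction from $L^2$ to $L^p$, for some $p=p(r,\nu)>2$ independent of $R$. Therefore
$$\|K_tf\|_p\le\|f\|\quad\text{for all }f:\mathbb Z_r^R\to\mathbb R.\tag{8}$$

For $f:\mathbb Z_r^R\to[0,1]$, every $x$ and either sign, we also have
$$\sum_i\big(K_tf(x\pm e_i)-K_tf(x)\big)^2\le r/\nu.\tag{9}$$
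To see this, let $y$ be the noisy copy of $x$. The $i$-th difference equals $\mathbb E[f(y)(\xi_i-1)]$, where $\xi_i$ is the likelihood ratio of the shifted law of $y_i$ to its actual law. The $\xi_i$ are independent, have mean 1, and satisfy $\mathbb E\xi_i^2\le r/\nu$. Bessel's inequality gives (9).

### A.2 The test function

Fix $0<\tau<\sigma\le\eta$. Put $H=H_\sigma$ and $\psi=1/(H+\eta)$. The map $y\mapsto1/(y+\eta)$ is $\eta^{-2}$-Lipschitz on $[0,1]$, so $\mathcal E(\psi)\le\eta^{-4}$.

**Claim 1.** $\|L^*\psi\|\le C_\sigma$.

*Proof.* For the counters, a second-order expansion gives
$$|L_1^*\psi|\le\eta^{-2}|L_1^*H|+\eta^{-3}\sum_i(A_i^{-1}H-H)^2.$$
The first term is bounded in norm by (7) and normality. The second is bounded pointwise by (9), since $H=K_\sigma e^{-\sigma(L_2+L_3)}h$.

For the game steps, $L_2$ is self-adjoint and $L_2^2=M^2(I-U)$. The form $\langle f,(I-U)f\rangle$ is half the mean squared change of $f$ in a game step. So
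$$\|L_2\psi\|^2=M^2\langle\psi,(I-U)\psi\rangle\le\eta^{-4}M^2\langle H,(I-U)H\rangle=\eta^{-4}\|L_2H\|^2.$$

For the descents, $L_3^2=B^2(I-\Theta)$ is a multiple of a single difference. By normality and Cauchy–Schwarz,
$$\|L_3^*\psi\|^2\le\|\psi\|\,\|L_3^2\psi\|\le\eta^{-3}\|L_3^2H\|.$$
Both right sides are bounded by (7). ∎

**Claim 2.** *With $\Xi_\sigma=\sum_i\mathbb E\big[F_i\,|\partial_iH_\sigma|\big]$,*
$$\mathbb E\ln\frac{h'+\eta}{h+\eta}\le\beta+\frac{4\sigma}\eta+\frac r{\eta^2}\sqrt{\mathcal E(H_\tau-H_\sigma)}+C_\sigma\sqrt{\tau}+\frac{\Xi_\sigma}\eta.\tag{10}$$

*Proof.* Pairing (2) with $\psi$ gives
$$\langle\psi,h'-h\rangle=\langle\psi,Lh\rangle+\sum_i\mathbb E[\psi F_i\,A_ih].$$
We have $\psi\,(h'-H)\ge\ln\frac{h'+\eta}{H+\eta}$. By (6), replacing $H$ by $h$ in the factor $h'-H$ and in the logarithm changes each expectation by at most $2\sigma/\eta$. So the left side is at least $\mathbb E\ln\frac{h'+\eta}{h+\eta}-4\sigma/\eta$.

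Next, split
$$\langle\psi,Lh\rangle=\langle\psi,LH\rangle+\langle\psi,L(H_\tau-H)\rangle+\langle L^*\psi,h-H_\tau\rangle.$$
The inequality $1-y\le-\ln y$ gives $\psi\,LH\le L\ln(H+\eta)$ pointwise. The latter has mean zero, so the first term is nonpositive. The second is bounded by (5). The third is at most $C_\sigma\sqrt\tau$, by Claim 1 and $\|h-H_\tau\|^2\le2\tau$.

Finally, (6) gives $A_ih\le A_iH+\sigma\le H+\eta+|\partial_iH|$. So the sum over $i$ is at most $\beta+\Xi_\sigma/\eta$. ∎

### A.3 Decoding a labeling

**Claim 3.** *For fixed $r$ and $\sigma$, we have $\Xi_\sigma\to0$ as $M\to\infty$ and the value $\delta$ of the game tends to zero. The convergence is uniform in all other data.*

*Proof.* Expanding the exponential gives $e^{-\sigma L_2}=e^{-\sigma M}I+U\Phi$. Here $\Phi$ is a power series in $U$ whose coefficients are nonnegative and sum to at most one. Put $g=e^{-\sigma L_3}h$ and $G=K_{\sigma/2}\Phi g$. Both take values in $[0,1]$, and
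$$H=e^{-\sigma M}K_\sigma g+UK_{\sigma/2}G.$$
By Cauchy–Schwarz, (9) and $\beta\le1$, the first summand contributes at most $C_\sigma e^{-\sigma M}$ to $\Xi_\sigma$.

For the second summand, define
$$a_i(v,\ell)=\mathbb E_xF_i(v,x,\ell),\qquad b_i(w,\ell)=\mathbb E_x\big(\partial_iG(w,x,\ell)\big)^2.$$
These lie in $[0,1]$, and $\mathbb E\sum_ia_i\le1$. By (9), $\sum_ib_i(w,\ell)\le C$ for every $(w,\ell)$, where $C=C(r,\sigma)$. Moreover,
$$\partial_i(UK_{\sigma/2}G)(v,x,\ell)=\mathbb E_{(w,\pi)\mid v}\big[(K_{\sigma/2}\partial_{\pi(i)}G)(w,x^\pi,\ell)\big].$$
By Hölder's inequality in $x$ and (8) at time $\sigma/2$, the contribution of this summand is at most
$$\mathbb E_\ell\,\mathbb E_{(v,w,\pi)\sim\mu}\sum_ia_i(v,\ell)^{1-1/p}\,b_{\pi(i)}(w,\ell)^{1/2}.\tag{11}$$

For $\theta\in(0,1)$, define the lists
$$\mathcal I(v,\ell)=\{i:a_i(v,\ell)\ge\theta\},\qquad \mathcal J(w,\ell)=\{i:b_i(w,\ell)\ge\theta^2\}.$$
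Then $\mathbb E|\mathcal I|\le1/\theta$, and $|\mathcal J|\le C/\theta^2$ always. Split the terms of (11) into three groups.

- Terms with $i\notin\mathcal I$ contribute at most $\theta^{1/2-1/p}\sqrt C$, by Cauchy–Schwarz.
- A term with $i\in\mathcal I$ and $\pi(i)\notin\mathcal J$ is at most $\theta\sqrt{a_i}\le\sqrt\theta\,a_i$. These contribute at most $\sqrt\theta$.
- Each remaining term is at most 1. Their number is $X=|\pi(\mathcal I(v,\ell))\cap\mathcal J(w,\ell)|$.

Fix $\ell$. Let each vertex independently choose one of its two lists by a fair coin, and then a uniform label from it, or any label if it is empty. An edge is satisfied with probability at least $X/(4|\mathcal I||\mathcal J|)$, where $0/0=0$. Hence $\mathbb E[X/(|\mathcal I||\mathcal J|)]\le4\delta$. By Cauchy–Schwarz and $X\le|\mathcal J|$,
$$(\mathbb EX)^2\le4\delta\,\mathbb E\big[|\mathcal I|\,|\mathcal J|^2\big]\le4\delta\,C^2\theta^{-5}.$$
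Choose $\theta$ small, and then $\delta$ small and $M$ large. ∎

### A.4 Choosing the scales

Take an integer $m$ with $r^2\eta^{-2}/\sqrt m\le\gamma/4$, and let $\sigma_0=\eta\gamma/16$. Choose $\sigma_0>\sigma_1>\dots>\sigma_m>0$ so that $C_{\sigma_j}\sqrt{\sigma_{j+1}}\le\gamma/4$ for all $j<m$, with the constant from (10). These scales depend only on $r,\eta,\gamma$. By Claim 3, we can then fix $M$ and $\delta_0$ so that $\Xi_{\sigma_j}\le\eta\gamma/4$ for all $j<m$.

For each nonzero eigenvalue $\lambda$ of $L$, the sector condition gives
$$\sum_{j<m}\big|e^{-\sigma_{j+1}\lambda}-e^{-\sigma_j\lambda}\big|\le\int_0^\infty|\lambda|e^{-t\operatorname{Re}\lambda}\,dt\le r.$$
Therefore
$$\sum_{j<m}\mathcal E(H_{\sigma_{j+1}}-H_{\sigma_j})\le r^2\,\mathcal E(h)\le r^2,$$
and some $j$ contributes at most $r^2/m$. Apply (10) with $\sigma=\sigma_j$ and $\tau=\sigma_{j+1}$. Each of its four error terms is at most $\gamma/4$, which proves Lemma 4. ∎
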